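# On the Additive-Multiplicative MAC with a Weak Direct Link: Optimal Backscatter Inputs Can Require exp(c√SNR) Mass Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper bounds from below the size of the optimal backscatter alphabet of the additive-multiplicative multiple access channel (AM-MAC) $Y=aX_1+X_1X_2+Z$. Let the signal-to-noise ratio $P$ be large, let $0<\mu_1<\mu_2$ be the rate weights of the primary transmitter (PT) and the backscatter device (BD), and put $\nu=\mu_2/\mu_1-1$. We obtain three results for a weak but nonzero direct link. Firstly, under the peak constraint $|X_2|\le1$, suppose that $|a|,\nu\le 1/(P\log^3P)$ and $\nu/|a|\ge P^{-1/4}\log^2P$. Then every optimal BD input has at least $(1+\nu/|a|)^{c\sqrt P}$ support points, so the alphabet size has no upper bound polynomial in $P$, $1/|a|$ and $1/\nu$. Secondly, for a unit-modulus BD, any fixed weights and $|a|\le P^{-1/2}$, at least $\exp(c\sqrt{P/\log P})$ points are needed. Thirdly, under the peak constraint with $|a|\le1/(P\log^3P)$, every Pareto boundary point with BD rate $\beta\log P$, for fixed $3/8<\beta<1/2$, needs a superpolynomial alphabet. The proof combines tail bounds for the optimal PT amplitude with a Nash–Moser-type iteration.

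**Index Terms**—Multiple access channel, peak amplitude constraint, support cardinality, additive-multiplicative coupling, symbiotic radio.

## I. Introduction

The boundary of the capacity region of a multiple access channel (MAC) is found by optimizing over independent input distributions [2]. When an input is peak-limited, the optimizer is often discrete. The number of its mass points then determines the dimension of the optimization and the size of an exactly optimal constellation.

In symbiotic radio, a passive backscatter device (BD) sends data by reflecting the signal of a primary transmitter (PT). Zhang and Liang [1] study the resulting additive-multiplicative MAC (AM-MAC)

$$Y=aX_1+X_1X_2+Z,\qquad \mathbb E|X_1|^2\le P,\quad |X_2|\le1. \tag{1}$$

Here $a\in\mathbb R\setminus\{0\}$ is the relative strength of the direct link. We normalize $Z\sim\mathcal{CN}(0,1)$, so that $P$ is the signal-to-noise ratio (SNR).

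Backscatter multiple access with prescribed constellations was analyzed in [3]. The case $a=0$ was treated in [4], both for $|X_2|\le1$ and for a unit-modulus reflector, and there the BD can use a uniform phase. For $a\ne0$, Theorem 4 of [1] states that the optimal BD input on the trade-off part of the boundary has finitely many mass points. The boundary is then computed by optimizing their number, locations and probabilities. No estimate of this number is given. The elementary lower bound is $e^{R_2}$, where $R_2$ is the BD rate, and it never exceeds $1+P$.

Such estimates have a long history for point-to-point channels. Smith [5] proved finite support for the real Gaussian channel with peak SNR $P$, and Shamai and Bar-David [6] obtained concentric circles for the complex channel. For the real channel, the number of mass points was bounded between the orders $\sqrt P$ and $P$ in [7]. The lower bound was raised to $\sqrt{P\log P}$ in [8] and to $P^{2/3}$ in [9], and the order $P^{2/3}$ was shown to be exact in [10]. Finite support also holds for bounded fading known at the receiver [11]. Closest to our setting, [12] shows that at low SNR the optimal input becomes finitely supported once a circular constraint is deformed into an ellipse. All the counts just quoted are polynomial in the SNR.

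This paper shows that the count for the AM-MAC can be exponential in $\sqrt P$. Firstly, we prove this for model (1) at high SNR, with a direct link of order $1/P$ or weaker up to logarithmic factors and nearly equal rate weights. Secondly, for a unit-modulus BD we prove the lower bound $\exp(c\sqrt{P/\log P})$ for arbitrary fixed weights $0<\mu_1<\mu_2$, whenever the direct-link SNR satisfies $0<a^2P\le1$. Thirdly, we translate the first result into a statement about rate pairs. We are not aware of an earlier superpolynomial lower bound for the AM-MAC.

The iteration on shrinking complex strips follows the method of Kolmogorov, Arnold and Moser; see [13]. Counting atoms through trigonometric moments and band-limited test functions follows [8], [9]. The inequality bounding the derivatives of a Gaussian mixture by its logarithm is a standard device, used in [14] and [9].

Section II states and proves the bounds, with the technical steps in the appendices. Section III applies them to boundary rate pairs, and Section IV concludes.

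The notation is as follows. Logarithms are natural and $j=\sqrt{-1}$. Functions of an angle are $2\pi$-periodic, and densities on the circle refer to $d\theta/2\pi$. We write $\hat u_k$ for Fourier coefficients and $\operatorname{osc}u=\sup u-\inf u$. For $u$ analytic on a strip, $\|u\|_y=\sup_{|\Im\theta|\le y}|u(\theta)|$. The space $\mathcal P_K$ consists of the real trigonometric polynomials with frequencies $1\le|k|\le K$, and $\Pi_K$ is the Fourier projection onto these frequencies.

## II. The Main Results

As in [1], the region $\mathcal C_{\text{AM-MAC}}$ is the closed convex hull of the pentagons

$$R_1\le I(X_1;Y|X_2),\quad R_2\le I(X_2;Y|X_1),\quad R_1+R_2\le I(X_1,X_2;Y) \tag{2}$$

over independent inputs satisfying the constraints. For weights $0<\mu_1<\mu_2$, put $\nu=\mu_2/\mu_1-1$. Maximizing $\mu_1R_1+\mu_2R_2$ amounts to

$$\textbf{P1}:\quad\max_{X_1,X_2}\ J,\qquad J\triangleq I(X_1,X_2;Y)+\nu I(X_2;Y|X_1).$$

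A maximizer is called an *optimal pair*, and one always exists (Appendix A). Put

$$\delta_P=\frac1{P\log^3P},\qquad \xi_P=P^{-1/4}\log^2P .$$

We consider two settings.

- **Setting D (disk).** The BD satisfies $|X_2|\le1$, with $0<|a|\le\delta_P$ and $0<\nu\le\delta_P$. Put $\xi=\nu/|a|$.
- **Setting U (unit modulus).** The BD satisfies $|X_2|=1$, with $0<|a|\le P^{-1/2}$ and $0<\nu\le\bar\nu$ for a fixed $\bar\nu$. Put $\xi=\nu/(|a|\sqrt{P\log P})$.

**Theorem 1.** *There are absolute constants $c,P_0>0$ with the following property. In Setting D, if $P\ge P_0$ and $\xi\ge\xi_P$, then every optimal pair satisfies*

$$\sup_x\Pr(X_2=x)\le(1+\xi)^{-c\sqrt P}. \tag{3}$$

*In particular, the support of $X_2$ is infinite or has at least $(1+\xi)^{c\sqrt P}$ points.*

For example, $a=\nu=\delta_P$ requires at least $2^{c\sqrt P}$ points, although the BD rate is at most $\log(1+P)$. This rules out any upper bound polynomial in $P$, $1/|a|$ and $1/\nu$.

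**Theorem 2.** *In Setting U, if $P\ge P_0$ and $\xi\ge\xi_P$, then (3) holds for every optimal pair, with $c$ and $P_0$ depending only on $\bar\nu$. In particular, for fixed weights $0<\mu_1<\mu_2$, large $P$ and any $0<|a|\le P^{-1/2}$, the support of $X_2$ has at least $\exp(c'\sqrt{P/\log P})$ points, where $c'>0$ depends only on the weights.*

We prove the two theorems together. Below, $c$ and $C$ denote positive constants that may change between lines. They are absolute in Setting D and depend only on $\bar\nu$ in Setting U. We take $P$ sufficiently large, and all $o(\cdot)$ terms are uniform in $a$, $\nu$ and the optimal pair.

### A. The Optimal PT Amplitude

Fix an optimal pair. Changing the signs of $a$, $X_1$ and $X_2$, we may assume $a>0$. Rotating $X_1$ by an independent uniform phase preserves $I(X_2;Y|X_1)$ and does not decrease $h(Y)$ [1, Lemma 1]. We may therefore assume that $X_1$ is circularly symmetric, without changing $X_2$.

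Let $A=|X_1|$ have law $\rho$. Put $W=|a+X_2|$, $w_0=1+a$ and $X=(a+X_2)X_1$, and define

$$L(y)=-\log\mathbb E\,e^{-|y-X|^2},\qquad \psi(r)=\mathbb E L(r+Z),\qquad \iota(s)=I(X_2;\sqrt sX_2+Z).$$

The output density is $f_Y=e^{-L}/\pi$, and $L$ is radial and nonnegative. Hence

$$J=\mathbb E\psi(AW)-1+\nu\,\mathbb E\iota(A^2).$$

By the I-MMSE relation [15], $\iota'(s)$ is the minimum mean-square error in estimating $X_2$ at SNR $s$. Thus $\iota$ is concave and

$$0\le\iota'(s)\le\min(1,1/s),\qquad \mathbb E\iota(A^2)\le\iota(P)\le\log(1+P). \tag{4}$$

**Lemma 1.** *In both settings, $\epsilon\triangleq\mathbb E[w_0-W]\le2P^{-1/2}$. In Setting D,*

$$\epsilon\le\mathbb E[w_0^2-W^2]\le3\nu\log P. \tag{5}$$

*In both settings $\mathbb EA^2=P$, and there are $\lambda,\gamma$ with $c\le\lambda P\le C$ and $|\gamma-\log P-\nu\iota(P)|\le C$ such that*

$$\mathbb E\psi(rW)+\nu\iota(r^2)\le\gamma+\lambda r^2\qquad\text{for all } r\ge0, \tag{6}$$

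*with equality for $\rho$-almost every $r$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *For all $y\in\mathbb C$ and $r\ge0$,*

$$L(y)\le C(\log P+|y|^2/P), \tag{7}$$

$$\Pr(A\ge r)\ge P^{-C}e^{-Cr^2/P}, \tag{8}$$

$$\Pr(r\le A\le r+1)\le C\,\frac{1+r}{P}\,e^{-cr^2/P}. \tag{9}$$

*Proof:* See Appendix B. ∎

*Remark 1:* By (8), the PT amplitude is unbounded. Hence Theorem 3 of [1], which states that it has finite support, does not hold in Setting D for large $P$. Appendix G of [1] infers the divergence of the optimality function from a one-sided estimate, which does not imply it. The proof of Theorem 4 of [1] uses that finite support. We rely on neither theorem, and (3) holds whether or not the BD support is finite.

### B. The Optimal BD Distribution

Let $X_2'$ be an independent copy of $X_2$, with expectation $\mathbb E'$. Define

$$G(w)=\mathbb E\psi(Aw),\qquad \Psi(x)=-\mathbb E\log\mathbb E'e^{-|A(x-X_2')+Z|^2},$$

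and $\omega(x)=G(|a+x|)+\nu\Psi(x)$. Then $J=\mathbb E\omega(X_2)-1-\nu$. Moving a small probability mass to $x$ and applying (16) of Appendix A to $h(Y)$ and $h(Y|X_1)$ gives

$$\omega(x)\le\mathbb E\omega(X_2)\qquad\text{for every admissible }x. \tag{10}$$

Consequently, $X_2$ is almost surely a maximizer of $\omega$.

**Lemma 3.** *In both settings, $|X_2|=1$ almost surely. The function $g(\theta)=G(|a+e^{j\theta}|)/\nu$ extends analytically to $|\Im\theta|\le\log(1+\xi)$, where*

$$|g'(\theta)|\le C\xi^{-1}e^{|\Im\theta|}. \tag{11}$$

*Proof:* See Appendix C. ∎

Write $X_2=e^{j\theta_2}$ and let $q$ be the law of $\theta_2$. Let $\mathsf M_t$ denote convolution with the density $e^{t\cos\phi}/I_0(t)$, where $I_k$ is the modified Bessel function. Its Fourier multiplier is $m_k(t)=I_{|k|}(t)/I_0(t)$. Define

$$T=2A|A+Z|,\qquad F(u)=\mathbb E\big[\mathsf M_T\log(\mathsf M_Tu)\big],\qquad \Lambda_k=\mathbb E\,m_k(T)^2 .$$

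The next lemma shows that any approximate solution of $F(u)=g+\text{const}$ nearly determines the Fourier coefficients of $q$.

**Lemma 4.** *We have $\Pr(T\le t)\le C(1+t)/P$ for $t\ge0$. The numbers $\Lambda_k$ are nonincreasing in $|k|$, and*

$$\log(1/\Lambda_k)\le C\big(\log P+|k|/\sqrt P\big). \tag{12}$$

*Every continuous positive probability density $u$ on the circle satisfies, for all $k$,*

$$\Lambda_k|\hat q_k-\hat u_k|^2\le\operatorname{osc}\big(g-F(u)\big). \tag{13}$$

*Proof:* See Appendix D. ∎

### C. The Lower Bound

**Proposition 1.** *Suppose that $\eta\ge P^{-1/4}\log^{3/2}P$ and $\|g'\|_{2\eta}\le1/(4\eta)$. Then every atom of $q$ has mass at most $e^{-c\eta\sqrt P}$.*

*Proof:* See Appendix E. ∎

*Proof of Theorems 1 and 2:* Take $\eta=c_0\log(1+\xi)$ with a small constant $c_0\le1/4$. By (11) and the inequality $\log(1+\xi)\le\xi/\sqrt{1+\xi}$,

$$\|g'\|_{2\eta}\le C\xi^{-1}\sqrt{1+\xi}\le Cc_0/\eta\le1/(4\eta).$$

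Since $\xi\ge\xi_P$, we also have $\eta\ge c_0\xi_P/2\ge P^{-1/4}\log^{3/2}P$. Proposition 1 gives (3). For the last claim of Theorem 2, note that $\xi\ge\nu/\sqrt{\log P}\ge\xi_P$ when $\nu$ is fixed and $P$ is large. ∎

*Remark 2:* The mechanism is the following. The optimal PT occasionally sends a very strong carrier. As a result, the sensitivity $\Lambda_k$ of the receiver to the $k$th harmonic of the BD law decays at most exponentially in $k/\sqrt P$, up to a power of $P$. Solving the optimality equation for twice as many harmonics then costs only about $1/\sqrt P$ of the width of analyticity. A strip of width $\eta$ allows about $\eta\sqrt P$ doublings.

## III. Rate Pairs on the Boundary

The condition on the weights in Theorem 1 covers a range of BD rates whose length is proportional to $\log P$. Time sharing does not reduce the alphabet there.

**Corollary 1.** *Fix $3/8<\beta<1/2$. Consider model (1) with $P\ge P_0(\beta)$ and $0<|a|\le\delta_P$. Write a Pareto-optimal point of $\mathcal C_{\text{AM-MAC}}$ with $R_2=\beta\log P$ as a finite convex combination, with positive coefficients, of points of pentagons (2). Then the BD input of each of these pentagons has at least*

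$$\exp\big(cP^{2\beta-1/2}/\log P\big)$$

*support points.*

*Proof:* Assume $a>0$, and put $C_{\rm sum}=\log(1+Pw_0^2)$. Choose nonnegative weights $(\mu_1,\mu_2)\neq(0,0)$ of a supporting line. Each constituent point also maximizes $\mu_1R_1+\mu_2R_2$.

If $\mu_1\ge\mu_2$, each constituent has sum rate $C_{\rm sum}$. This forces $X_2=1$ and $R_2=0$, a contradiction. Hence $\mu_2>\mu_1$.

Now test the inputs $X_1\sim\mathcal{CN}(0,P)$ and $X_2$ uniform on the unit circle. Their sum rate is at least $\log(1+P(1-a)^2)\ge C_{\rm sum}-5a$. The density of $rX_2+Z$ is at most $C/r$, so $I(X_2;Y|X_1)\ge\frac12\log P-C$. If $\mu_2-\mu_1\ge a\mu_1$, comparison with this pair gives $R_2\ge\frac12\log P-C$, again a contradiction. Therefore $\mu_1>0$ and $0<\nu<a$, and every constituent pair is optimal in Setting D.

For such a pair, Lemma 3 gives $X_2=e^{j\theta_2}$ with $|\theta_2|\le\pi$. Since $w_0^2-W^2=2a(1-\cos\theta_2)$, (5) yields $\mathbb E\theta_2^2\le C\xi\log P$. Write $\sqrt PX_2+Z=\varrho e^{j\Phi}$ with $|\Phi|\le\pi$. Then

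$$\mathbb E(\varrho-\sqrt P)^2\le1,\qquad |\Phi|\le|\theta_2|+\pi|Z|/\sqrt P .$$

The entropy of $\varrho e^{j\Phi}$ is at most $h(\varrho)+h(\Phi)+\log\mathbb E\varrho$. The Gaussian maximum-entropy bound and (4) therefore give

$$I(X_2;Y|X_1)\le\iota(P)\le\tfrac12\log(1+P\xi\log P)+C. \tag{14}$$

Averaging (14) over the constituents shows that $\xi\ge cP^{2\beta-1}/\log P$. This exceeds $\xi_P$ because $\beta>3/8$, and Theorem 1 applies. ∎

## IV. Conclusions

With a weak direct link at high SNR, the optimal BD alphabet of the AM-MAC can be exponentially large in $\sqrt P$. We proved this for nearly equal weights under the peak constraint, and for arbitrary fixed weights $0<\mu_1<\mu_2$ under the unit-modulus constraint, where the exponent loses a factor $\sqrt{\log P}$. A finite-support theorem for this channel therefore cannot be strengthened to a polynomial bound.

The results concern exact optimality and do not preclude small, nearly optimal constellations. The constants are not evaluated. We have not proved a matching upper bound, and the growth for fixed $a$ as $P\to\infty$ is not settled here.

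## Appendix A

**Existence.** The admissible pairs of laws form a weakly compact set. Suppose that the laws of $X$ converge weakly with bounded second moments. The densities of $X+Z$ then converge pointwise and are bounded by $1/\pi$. The contribution of $|y|>M$ to their entropies is uniformly $O(M^{-2}\log M)$. Hence $h(X+Z)$ converges.

The conditional informations in (2) are expectations of such continuous functions, with at most logarithmic growth in $|X_1|$. All three bounds in (2) are therefore weakly continuous, and **P1** has a maximizer.

**Proof of Lemma 1.** In Setting U, $\epsilon\le2a$. In Setting D, comparison with $X_2=1$ and a Gaussian $X_1$ gives

$$\log(1+Pw_0^2)\le J\le\log(1+P\,\mathbb EW^2)+\nu\log(1+P).$$

The first two logarithms differ by at least $\frac{P}{1+Pw_0^2}\mathbb E[w_0^2-W^2]\ge\frac12\mathbb E[w_0^2-W^2]$. Together with $w_0+W\ge1$, this proves (5).

Keep the BD law fixed, and let $v(p)$ be the supremum of the objective over amplitude laws of power at most $p$. The objective is concave in the amplitude law, so $v$ is concave and nondecreasing. Let $\lambda\ge0$ be a supergradient at $P$. By (4),

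$$J=v(P)\le\log P+\nu\iota(P)+o(1).$$

Next take $X_1\sim\mathcal{CN}(0,MP)$ for a constant $M$. By concavity of the logarithm,

$$I(X_1,X_2;Y)\ge\mathbb E\log(1+MPW^2)\ge\frac{\mathbb EW^2}{w_0^2}\log(1+MPw_0^2)\ge\log(MP)-o(1).$$

If $S$ is a unit exponential variable, (4) also gives

$$\mathbb E\iota(MPS)\ge\iota(P)-\mathbb E\log^+\frac1{MS}\ge\iota(P)-\frac1M .$$

Consequently,

$$\lambda P(M-1)\ge v(MP)-v(P)\ge\log M-\nu/M-o(1). \tag{15}$$

Taking $M=1/2$ gives $\lambda P\le C$, and taking $M$ to be a large constant gives $\lambda P\ge c$. The case $M=1$ of the lower bound on $v$ gives $|J-\log P-\nu\iota(P)|\le C$.

For densities $f,f_1\le1/\pi$ and $f_\tau=(1-\tau)f+\tau f_1$, we have $h(f_\tau)\ge(1-\tau)h(f)-\tau\int f_1\log f_\tau$. By Fatou's lemma,

$$\liminf_{\tau\downarrow0}\frac{h(f_\tau)-h(f)}{\tau}\ge-\int f_1\log f-h(f). \tag{16}$$

Mix $\rho$ with a point mass at $r$ of weight $\tau$. The objective increases by at most $\lambda\tau(r^2-P)$. Thus (16) gives (6) with $\gamma=J+1-\lambda P$.

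Integrated against $\rho$, the two sides of (6) are $J+1$ and $J+1-\lambda(P-\mathbb EA^2)$. This forces $\mathbb EA^2=P$ and equality almost everywhere. ∎

## Appendix B

Since $\mathbb E[e^{|y-X|^2}\mid Y=y]=e^{L(y)}$, Jensen's inequality gives $\mathbb E[|y-X|^2\mid Y=y]\le L(y)$. Write $y=y_1+jy_2$. Direct differentiation gives

$$\nabla L=2\,\mathbb E[y-X\mid Y=y],\qquad \partial_{y_1}^2L=2-4\operatorname{Var}(\Re X\mid Y=y).$$

Therefore

$$|\nabla L|\le2\sqrt L,\qquad|\partial_{y_1}^2L|\le2+4L. \tag{17}$$

In particular, $\sqrt L$ is 1-Lipschitz. By Lemma 1,

$$\sqrt{L(rw_0)}\le\mathbb E\sqrt{L(rW+Z)}+r\epsilon+1\le\sqrt{\gamma+\lambda r^2}+2r/\sqrt P+1 .$$

Since $\gamma\le C\log P$, this proves (7).

For $|y|=3r$, the bound $|X|\le2A$ gives $e^{-L(y)}\le\Pr(A\ge r)+e^{-r^2}$. If $r\ge\sqrt P$, then (7) shows that the last term is at most half of the left side. This proves (8) for $r\ge\sqrt P$. Smaller $r$ follow by monotonicity.

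For (9), let $\mathcal I$ be an interval of length one with $\rho(\mathcal I)>0$. Choose $r\in\mathcal I$ at which (6) is an equality, and let $f_r$ be the output density given $A=r$. Since $f_Y\ge\int_{\mathcal I}f_s\,d\rho(s)$, Jensen's inequality gives

$$\mathbb E\psi(rW)+\log\pi=-\int f_r\log f_Y\le-\log\rho(\mathcal I)+h(f_r)+\sup_{s\in\mathcal I}D(f_r\|f_s).$$

By convexity of relative entropy, $D(f_r\|f_s)\le(r-s)^2\mathbb EW^2\le4$.

Under $f_r$, we have $\mathbb E\big||Y|-rw_0\big|\le r\epsilon+1$ and $\mathbb E|Y|\le2r+1$. The Laplace maximum-entropy bound then gives

$$h(f_r)=h(|Y|)+\mathbb E\log(2\pi|Y|)\le\log(1+r/\sqrt P)+\log(1+r)+C .$$

Also, $\iota(r^2)\le\iota(P)+2\log(1+r/\sqrt P)$ by (4). Substituting these bounds into the equality (6), and using the lower bound on $\gamma$, we obtain

$$\rho(\mathcal I)\le C\,\frac{1+r}P\,(1+r/\sqrt P)^{1+2\nu}e^{-\lambda r^2}.$$

Since $\lambda\ge c/P$, this proves (9). ∎

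## Appendix C

**Analytic bounds.** The formula

$$\psi(z)=\frac1\pi\int L(y)e^{-(y_1-z)^2-y_2^2}dy$$

extends $\psi$ to an entire function. Integration by parts and (17) give, for real $s,\tau$,

$$|\psi'(s+j\tau)|\le2e^{\tau^2}\sqrt{\psi(s)},\qquad|\psi''(s+j\tau)|\le e^{\tau^2}(2+4\psi(s)).$$

By (7), $\psi(s)\le C(\log P+s^2/P)$. By (9), $\mathbb Ee^{cA^2/P}\le C$ for a small $c$. Hence there is a constant $c_1>0$ such that $G$ is analytic on the rectangle $|\Re w|<3$, $|\Im w|<c_1/\sqrt P$, where

$$|G'|\le C\sqrt{P\log P},\qquad|G''|\le CP\log P. \tag{18}$$

**The support in Setting D.** Put $r=sA$ in (6) and average over $A$. For $0\le s\le2$,

$$\mathbb EG(sW)+\nu\,\mathbb E\iota(s^2A^2)\le\gamma+\lambda Ps^2,$$

with equality at $s=1$. By (4), the derivative in $s$ of the second term is at most $4\nu P=o(1)$. By (5) and (18), the derivative of $\mathbb EG(sW)-G(sw_0)$ has modulus at most $C\epsilon P\log P=o(1)$. Therefore

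$$G(sw_0)-G(w_0)\le\lambda P(s^2-1)+o(1)|s-1|,\qquad0\le s\le2. \tag{19}$$

Letting $s\to1$ from both sides gives $w_0G'(w_0)=2\lambda P+o(1)$. Put $d=1/(P\log^2P)$, so that $a=o(d)$. From (18) and (19),

$$c\le G'(w)\le C\quad(1-d\le w\le1+d),\qquad G(w)\le G(w_0)-c(w_0-w)\quad(0\le w\le w_0). \tag{20}$$

We claim that for $0\le b<1$ and real $\theta$,

$$G(|a+e^{j\theta}|)-G(|a+be^{j\theta}|)\ge c(1-b). \tag{21}$$

If $1-b\le d/2$, then for $b\le b'\le1$ the quantity $|a+b'e^{j\theta}|$ stays within $d$ of $1$. Its derivative in $b'$ is at least $1/2$, so the first part of (20) gives (21).

If $1-b>d/2$, then (20) gives $G(|a+e^{j\theta}|)\ge G(w_0)-Ca$ and $G(|a+be^{j\theta}|)\le G(w_0)-c(1-b)$. Since $a=o(1-b)$, (21) follows again.

Differentiating $\Psi$ gives $\nabla\Psi(x)=\mathbb E[2A^2(x-\bar X)+2AZ]$, where $\bar X$ is a posterior mean of $X_2'$. Thus $|\nabla\Psi|\le4P$ on the disk. Since $\nu P=o(1)$, (21) implies $\omega(be^{j\theta})<\omega(e^{j\theta})$. By (10), $|X_2|=1$ almost surely.

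**Proof of (11).** Let $w(\theta)=(1+a^2+2a\cos\theta)^{1/2}$, with the principal root, so that $g=G(w)/\nu$. In both settings $a(1+\xi)\le1/10$. On the strip $|\Im\theta|\le\log(1+\xi)$ we have $|\cos\theta|\le1+\xi$ and $|\Im\cos\theta|\le\xi$. It follows that

$$|w-1|\le3a(1+\xi),\qquad|\Im w|\le2a\xi,\qquad|w'|\le2ae^{|\Im\theta|}.$$

In both settings $2a\xi=o(P^{-1/2})$, so $w$ lies in the rectangle of (18).

In Setting U, the first bound in (18) gives (11). In Setting D, $|w-1|\le6\delta_P$, so (18) and (20) give $|G'(w)|\le C$. This again yields (11). ∎

## Appendix D

If $|Z|\le A/2$, then $T\ge A^2$. By (9),

$$\Pr(T\le t)\le\Pr(A^2\le t)+\mathbb Ee^{-A^2/4}\le C(1+t)/P .$$

If $\Re Z\ge0$, then also $T\ge A^2$. By (8), $\Pr(T\ge t)\ge\frac12P^{-C}e^{-Ct/P}$.

We use two classical facts, valid for $t>0$: $I_k(t)$ is positive and decreasing in $k\ge0$, and $I_{k-1}-I_{k+1}=(2k/t)I_k$. The first shows that $\Lambda_k$ is nonincreasing in $|k|$. Together they give $I_{k-1}/I_k\le1+2k/t$, and hence $m_k(t)\ge e^{-2k^2/t}$. Thus $\Lambda_k\ge\Pr(T\ge t)e^{-4k^2/t}$. Taking $t=|k|\sqrt P$ proves (12).

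Write $y=Ae^{j\theta}+Z=\varrho e^{j\phi}$ and $t=2A\varrho$. The law of $(A,\varrho)$ does not depend on $\theta$, and $t$ is distributed as $T$. Given $(A,\varrho)$, the phase $\phi$ has density $e^{t\cos(\phi-\theta)}/I_0(t)$. Moreover,

$$\mathbb E'e^{-|y-AX_2'|^2}=e^{-\varrho^2-A^2}I_0(t)\,(\mathsf M_tq)(\phi).$$

Hence $\Psi(e^{j\theta})=\text{const}-F(q)(\theta)$. All terms are integrable, because $|\log\mathsf M_tq|\le2t$ and $\mathbb ET<\infty$.

Condition (10) now implies $\int(g-F(q))\,d(q-u)\ge0$. Therefore

$$\int(F(q)-F(u))\,d(q-u)\le\int(g-F(u))\,d(q-u)\le\operatorname{osc}(g-F(u)).$$

Since $\mathsf M_t$ is self-adjoint, the left side equals

$$\mathbb E\big[D(\mathsf M_Tq\|\mathsf M_Tu)+D(\mathsf M_Tu\|\mathsf M_Tq)\big].$$

By Pinsker's inequality, this is at least $\mathbb E\|\mathsf M_T(q-u)\|_{L^1}^2\ge\Lambda_k|\hat q_k-\hat u_k|^2$. This proves (13). ∎

## Appendix E

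Put

$$\kappa=1/\eta,\qquad K_0=\lfloor\sqrt P/\log^2P\rfloor,\qquad B=4e^{1+2\pi\kappa},\qquad \Omega=\{z:\Re z\ge1/B,\ |z|\le B\}.$$

The assumption on $\eta$ gives

$$\kappa^2\le\sqrt P/\log^3P,\qquad \kappa+\log P=o(K_0\eta). \tag{22}$$

The operator $\mathsf M_t$ averages real translates, so it acts separately on each horizontal line of a strip. The set $\Omega$ is convex. Hence, if $u$ is analytic on a strip with values in $\Omega$, then $F(u)$, defined with the principal logarithm, is analytic there and $|F(u)|\le\log B+\pi/2\le B$.

Shifting the contour gives $|k\hat g_k|\le\frac\kappa4e^{-2|k|\eta}$. With (22), this implies

$$|\hat g_k|\le e^{-|k|\eta}\quad(|k|>K_0),\qquad\|(\Pi_{K_0}g)'\|_\eta\le\frac\kappa4\Big(1+\sum_{|k|>K_0}e^{-|k|\eta}\Big)\le\frac\kappa2. \tag{23}$$

**Step 1: The first $K_0$ harmonics.** Consider the compact convex set

$$\mathcal B=\{V\in\mathcal P_{K_0}:\|V'\|_\eta\le\kappa\}.$$

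For $V\in\mathcal B$, we have $|V|\le\pi\kappa$ on the real axis, because $V$ has mean zero. Also, $|V(\theta)-V(\Re\theta)|\le1$ on the strip $|\Im\theta|\le\eta$. Thus $e^V$ takes values in $\Omega$ there. We claim that

$$\|F(e^V)-V\|_\eta\le C\kappa/\sqrt P. \tag{24}$$

Let $N\in[-\pi,\pi]$ have density $e^{t\cos\phi}/I_0(t)$. This density is at most $C\sqrt{1+t}\,e^{-(1+t)\phi^2/5}$. Hence

$$\|\mathsf M_tV-V\|_\eta\le\kappa\,\mathbb E|N|\le C\kappa/\sqrt{1+t}.$$

If $1+t\ge C_1\kappa^2$ for a large constant $C_1$, then

$$\|e^{-V}\mathsf M_te^V-1\|_\eta\le\mathbb E[e^{\kappa|N|}-1]\le C\kappa/\sqrt{1+t}\le1/2,$$

and so $\|\log\mathsf M_te^V-V\|_\eta\le C\kappa/\sqrt{1+t}$.

If $1+t<C_1\kappa^2$, then $\kappa\ge C_1^{-1/2}$, and both $\log\mathsf M_te^V$ and $V$ are bounded by $C\kappa$. Combining the two cases,

$$\|F(e^V)-V\|_\eta\le C\kappa\big(\mathbb E(1+T)^{-1/2}+\Pr(1+T<C_1\kappa^2)\big).$$

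By Lemma 4 and (22), both terms in parentheses are at most $C/\sqrt P$. This proves (24).

Bernstein's inequality gives $\|p'\|_\infty\le K\|p\|_\infty$ for trigonometric polynomials of degree $K$. The norm of $\Pi_K$ on bounded functions is at most $C\log K$ for $K\ge2$. Applying both on each horizontal line,

$$\big\|\big(\Pi_{K_0}[F(e^V)-V]\big)'\big\|_\eta\le CK_0(\log K_0)\,\kappa/\sqrt P\le\kappa/2 .$$

By (23), the continuous map $V\mapsto\Pi_{K_0}g-\Pi_{K_0}[F(e^V)-V]$ sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point $V$.

Put $u_0=e^V/\int e^V$, and note that $1\le\int e^V\le e^{\pi\kappa}$. Normalization changes $F$ only by a constant. Thus $u_0$ is a probability density satisfying

$$\Pi_{K_0}(F(u_0)-g)=0,\qquad \Re u_0\ge2/B,\quad|u_0|\le B/4\quad\text{on }|\Im\theta|\le\eta. \tag{25}$$

**Step 2: One correction.**

**Lemma 5.** *Let $u$ be real on the real axis, and analytic with values in $\Omega$ on $|\Im\theta|\le y$. Put $M=2KB^3/\Lambda_K$. If*

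$$\|\Pi_K(F(u)-g)\|_y\le\varepsilon\le\frac1{4B^2M^2},$$

*then some $v\in\mathcal P_K$ satisfies $\|v\|_y\le2M\varepsilon$ and $\Pi_K(F(u+v)-g)=0$.*

*Proof:* The derivative of $F$ at $u$ is $\mathsf Lv=\mathbb E\,\mathsf M_T[\mathsf M_Tv/\mathsf M_Tu]$. For $|s|\le y$, write $v_s=v(\cdot+js)$. If $v\in\mathcal P_K$, then $v_s$ has frequencies $1\le|k|\le K$. Since $\Re(1/z)\ge B^{-3}$ on $\Omega$,

$$\Re\int(\Pi_K\mathsf Lv)_s\,\overline{v_s}=\mathbb E\int|\mathsf M_Tv_s|^2\,\Re\frac1{\mathsf M_Tu_s}\ge B^{-3}\Lambda_K\|v_s\|_{L^2}^2 .$$

Hence $\Pi_K\mathsf L$ is invertible on $\mathcal P_K$. Since $\|v_s\|_\infty\le\sqrt{2K}\|v_s\|_{L^2}$, the equation $\Pi_K\mathsf Lv=\Pi_Kf$ implies $\|v\|_y\le M\|f\|_y$.

For $\|v\|_y\le2M\varepsilon$, the ratio $z=\mathsf M_Tv/\mathsf M_Tu$ satisfies $|z|\le2BM\varepsilon\le1/2$. Therefore

$$Q(v)\triangleq F(u+v)-F(u)-\mathsf Lv=\mathbb E\,\mathsf M_T[\log(1+z)-z]$$

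satisfies $\|Q(v)\|_y\le4B^2M^2\varepsilon^2\le\varepsilon$. The continuous map

$$v\mapsto-(\Pi_K\mathsf L)^{-1}\Pi_K\big[F(u)-g+Q(v)\big]$$

thus preserves the ball $\|v\|_y\le2M\varepsilon$ in $\mathcal P_K$. Any fixed point, which exists by Brouwer's theorem, is the required $v$. ∎

**Step 3: Repeated doubling.** For $n\ge1$, put

$$K_n=2^nK_0,\qquad M_n=\frac{2K_nB^3}{\Lambda_{K_n}},\qquad \ell_n=C_2\Big(\kappa+\log K_n+\frac{K_n}{\sqrt P}\Big).$$

By (12) and $\log P\le3\log K_0$, we can choose the constant $C_2$ so that

$$e^{\ell_n/2}\ge4B^2M_nK_n. \tag{26}$$

Define $\eta_0=\eta$, $\eta_n=\eta_{n-1}-2\ell_n/K_n$ and $n_*=\lfloor\eta\sqrt P/(8C_2)\rfloor$. By (22),

$$\eta-\eta_{n_*}\le\frac{C(\kappa+\log P)}{K_0}+\frac{2C_2n_*}{\sqrt P}\le\frac\eta2 .$$

For $1\le n\le n_*$, we construct $u_n=u_{n-1}+v_n$ with $v_n\in\mathcal P_{K_n}$ such that

$$\|v_n\|_{\eta_n}\le2^{-n}/B,\qquad\Pi_{K_n}(F(u_n)-g)=0. \tag{27}$$

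By (25) and (27), each $u_n$ then takes values in $\Omega$ on $|\Im\theta|\le\eta_n$.

Suppose that $u_{n-1}$ has been constructed. The Fourier coefficients of $F(u_{n-1})-g$ vanish for $1\le|k|\le K_{n-1}$. For $|k|>K_{n-1}$, they are at most $2Be^{-|k|\eta_{n-1}}$, by a contour shift and (23). There are $K_n$ frequencies with $K_{n-1}<|k|\le K_n$, so

$$\|\Pi_{K_n}(F(u_{n-1})-g)\|_{\eta_n}\le2BK_ne^{-K_{n-1}(\eta_{n-1}-\eta_n)}=2BK_ne^{-\ell_n}.$$

By (26), the right side is at most $1/(4B^2M_n^2)$. Lemma 5 therefore provides $v_n$, and

$$\|v_n\|_{\eta_n}\le4BM_nK_ne^{-\ell_n}\le2^{-n}/B .$$

This proves (27).

**Step 4: The atoms.** Put $u=u_{n_*}$ and $m=2^{n_*}$. Then $u$ is a positive probability density with $u\le B$. The same bound on Fourier coefficients, together with (22), gives

$$\operatorname{osc}(g-F(u))\le4B\sum_{|k|>mK_0}e^{-|k|\eta/2}\le16B\kappa\,e^{-mK_0\eta/2}\le e^{-mK_0\eta/4}.$$

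For $|k|\le m$, (12), (13) and (22) yield

$$|\hat q_k-\hat u_k|^2\le\exp\big(C\log P+Cm-mK_0\eta/4\big)\le m^{-2}.$$

The Fejér kernel $\Phi_m(\theta)=\sum_{|k|<m}(1-|k|/m)e^{jk\theta}$ is nonnegative, has mean one, and satisfies $\Phi_m(0)=m$. For every $\theta_0$,

$$m\,q(\{\theta_0\})\le\int\Phi_m(\theta-\theta_0)\,dq(\theta)\le B+\frac1m\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)=B+1 .$$

Finally, $\log m\ge c\eta\sqrt P$, whereas $\log(B+1)\le C(1+\kappa)=o(\eta\sqrt P)$ by (22). Hence $q(\{\theta_0\})\le e^{-c\eta\sqrt P}$, which proves Proposition 1. ∎
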